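\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prbl}[thm]{Problem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bj}{\mathbf{j}}

\title{On the extremality of binomial tails for large deviations of networked sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $kn$ random variables with values in $[0,1]$ and average mean $p$ that are functions of independent inputs, each input being used by at most $k$ of them. We show that the probability that their sum is at least $kt$ does not exceed the probability that a $\Bin(n,p)$ random variable is at least $t$. Here $t$ is an integer, $p<t/n$ are bounded away from $0$, from $1$ and from each other, and $n$ is larger than a number that does not depend on $k$. The bound is attained, and only by $k$ identical copies of $n$ independent Bernoulli trials. The same holds for sums weighted by a fractional matching. The proof rests on a stability theorem for the Bernstein-Hoeffding method that is linear in the deficit and uniform over all dependency structures, and on a generalised moment that is not convex.
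\end{abstract}

\section{Introduction}
\subsection{Motivation and related work}

Let $\xi_1,\ldots,\xi_N$ be independent random variables with values in arbitrary measurable spaces. For $A\subseteq[N]=\{1,\ldots,N\}$ write $\xi_A=(\xi_i)_{i\in A}$. A \emph{fractional matching} is a finite family $(A_j,w_j)_{j\in J}$ of sets $A_j\subseteq[N]$ and weights $w_j>0$ such that
\[ \sum_{j:\,i\in A_j}w_j\leq 1,\quad\text{for every } i\in[N]. \]
A \emph{networked sum} is a random variable $S=\sum_j w_jX_j$, where $X_j$ is a $[0,1]$-valued function of $\xi_{A_j}$. For a positive integer $n$ and $p\in(0,1)$ set
\[ \mathcal{N}(n,p):=\Big\{S \text{ networked sum}:\ \sum_j w_j=n,\ \E[S]=np\Big\}. \]
Nothing is assumed about $N$, about $|J|$ or about the sizes of the sets $A_j$. This paper is concerned with the following question.

\begin{prbl}\label{problem}
Given $n,p$ and $t\in(np,n)$, determine $\sup_{S\in\mathcal{N}(n,p)}\PP[S\geq t]$.
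\end{prbl}

When all weights equal $1$ the summands are independent, and we are in the setting of Hoeffding \cite{Hoeffding63}. When all weights equal $1/k$ the summands form a \emph{read-$k$ family} in the sense of Gavinsky et al.\ \cite{GLSS}. General weights were used by Wang et al.\ \cite{WGR} for learning from networked examples; see also Pelekis et al.\ \cite{PRWholder}. Subgraph counts in random graphs and complete or incomplete $U$-statistics are, after scaling, sums of this kind. For related bounds we refer to Janson \cite{Janson}, Duppala et al.\ \cite{Duppala} and Saks et al.\ \cite{Saks}.

The Bernstein-Hoeffding method, that is, Markov's inequality applied to $e^{hS}$, is available for networked sums because of the following result from \cite{Finner}.

\begin{thm}[Finner, 1992]\label{finner}
If $(A_j,w_j)_{j\in J}$ is a fractional matching and $F_j$ is a non-negative function of $\xi_{A_j}$, then $\E\big[\prod_jF_j^{w_j}\big]\leq\prod_j\E[F_j]^{w_j}$.
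\end{thm}

For $S\in\mathcal{N}(n,p)$ and $h>0$ it follows that the \emph{deficit}
\begin{equation}\label{deficit}
D:=n\log(1-p+pe^h)-\log\E[e^{hS}]
\end{equation}
is non-negative. The choice
\begin{equation}\label{tilt}
e^h=\frac{t(1-p)}{p(n-t)}
\end{equation}
gives Hoeffding's bound
\begin{equation}\label{hoeff}
\PP[S\geq t]\leq H(n,p,t):=e^{-ht}(1-p+pe^h)^n .
\end{equation}
For read-$k$ families of indicators this is the main theorem of \cite{GLSS}. For deviations of order $n$, the bound exceeds the binomial tail by a factor of order $\sqrt n$, which is the ``missing'' factor of Talagrand \cite{Talagrand}.

More is known for independent summands. Throughout, $B$ denotes a $\Bin(n,p)$ random variable. Hoeffding \cite{Hoeffding56} showed that $\PP[S\geq t]\leq\PP[B\geq t]$ for sums of independent \emph{indicators} and integers $t\geq np+1$. For values in $[0,1]$, the first constant below is due to Bentkus \cite{Bentkus} and the second to Pelekis, Ramon and Wang \cite{PRW}, whose paper is the starting point of the present one.

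\begin{thm}[Bentkus, 2004; Pelekis, Ramon, Wang, 2015]\label{known}
Let $S$ be a sum of $n$ independent $[0,1]$-valued random variables with $\E[S]=np$, and let $t\in(np,n)$ be an integer. Then
\[ \PP[S\geq t]\leq\min\left\{e,\ \frac{t-tp}{t-np}\right\}\cdot\PP[B\geq t]. \]
\end{thm}

Both bounds come from replacing $e^{hx}$ by other convex functions, and from the fact that $S$ is smaller than $B$ in the convex order. This route is closed for networked sums, because the convex order comparison is false for them (Proposition \ref{noconvex}). It is therefore natural to ask whether dependence can make the tail heavier than the binomial one.

\subsection{Main results}

We show that it cannot, for large deviations at integer thresholds. In that range we solve Problem \ref{problem} exactly and find all extremal sums.

\begin{thm}\label{main}
For every $\varepsilon>0$ there is $n_0$ with the following property. Let $n\geq n_0$ and $t$ be integers and suppose that
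\begin{equation}\label{range}
p\geq\varepsilon\quad\text{and}\quad p+\varepsilon\leq t/n\leq1-\varepsilon .
\end{equation}
Then every $S\in\mathcal{N}(n,p)$ satisfies
\[ \PP[S\geq t]\leq\PP[B\geq t]. \]
Equality holds if and only if there are independent $\Ber(p)$ random variables $Z_1,\ldots,Z_n$ and a partition of $J$ into classes $J_1,\ldots,J_n$, each of total weight $1$, such that $X_j=Z_b$ almost surely for all $j\in J_b$.
\end{thm}

The number $n_0$ does not depend on the fractional matching. Taking all weights equal to $1/k$ we obtain the following.

\begin{cor}
Let $n,p,t$ be as in Theorem \ref{main} and let $k$ be any positive integer. If $X_1,\ldots,X_{kn}$ is a read-$k$ family of $[0,1]$-valued random variables whose average mean is $p$, then
\[ \PP\left[\sum_{j=1}^{kn}X_j\geq kt\right]\leq\sum_{m=t}^n\binom nm p^m(1-p)^{n-m}, \]
and this bound is attained.
\end{cor}

By the standard asymptotics of binomial tails, the factor that is missing from \eqref{hoeff} in this range is therefore
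\[ (1+o(1))\,\frac{t-tp}{t-np}\cdot\frac{1}{\sqrt{2\pi t(1-t/n)}} . \]
Lower tails are covered by passing to $1-X_j$. Independent summands are the special case $k=1$; our concern here is with arbitrary overlaps, where every two summands may be dependent.

Theorem \ref{main} is a consequence of two results on the deficit. The first says that the deficit controls, linearly, the distance of a networked sum from a sum of independent Bernoulli trials. For $J'\subseteq J$ write $w(J')=\sum_{j\in J'}w_j$.

\begin{thm}\label{stability}
For every $\varepsilon>0$ there is $C$ with the following property. Let $p\in[\varepsilon,1-\varepsilon]$, $h\in[\varepsilon,1/\varepsilon]$ and $S\in\mathcal{N}(n,p)$, and let $D$ be given by \eqref{deficit}. Then there are pairwise disjoint sets $V_1,\ldots,V_n\subseteq[N]$, $\{0,1\}$-valued functions $Z_b$ of $\xi_{V_b}$, and pairwise disjoint sets $J_1,\ldots,J_n\subseteq J$ with $w(J_b)\leq2$, such that
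\begin{equation}\label{structure}
\sum_{b=1}^n\Big\{|1-w(J_b)|+(\E[Z_b]-p)^2+\sum_{j\in J_b}w_j\,\E|X_j-Z_b|\Big\}\leq CD .
\end{equation}
Some of the sets may be empty.
\end{thm}

We prove this in Section \ref{secstab}, after collecting some tools in Section \ref{sectools}. The cases of equality in Theorem \ref{finner} were studied in \cite{Finner}. A stability theorem for the corresponding inequalities on projections of sets, with constants that depend on the dimension, was obtained by Ellis et al.\ \cite{EFKY}, also by entropy arguments. The conclusion of Theorem \ref{stability} is of the same type as the theorem of Friedgut, Kalai and Naor \cite{FKN}. Its linearity in $D$ is essential for us, since we must exclude arbitrarily small perturbations of the binomial sum. They are excluded by the second result, which is proved in Section \ref{sectail}.

\begin{thm}\label{quant}
For every $\varepsilon>0$ there is $n_0$ such that, for integers $n\geq n_0$ and $t$ satisfying \eqref{range} and for $S\in\mathcal{N}(n,p)$, we have
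\[ \PP[S\geq t]\leq\Big(1-\tfrac16\min\{D,1\}\Big)\,\PP[B\geq t], \]
where $D$ is the deficit at the value of $h$ given by \eqref{tilt}.
\end{thm}

As in \cite{PRW}, the exponential is replaced by another generalised moment. Ours is not convex: it majorises the indicator of $[t,\infty)$ and agrees with it at every integer, so that nothing is lost for $B$. Section \ref{seclimits} discusses the limits of these results.

From now on $C$ and $c$ denote positive constants that depend only on $\varepsilon$ and may change from line to line.

\section{Projections and relative entropy}\label{sectools}

We work on the product space and write $\|\cdot\|$ for the $L^2$ norm. Let $\Pi_A$ be conditional expectation given $\xi_A$, so that $\Pi_A\Pi_{A'}=\Pi_{A\cap A'}$. Every $F\in L^2$ has an orthogonal (Hoeffding) decomposition $F=\sum_{T\subseteq[N]}F^{=T}$ with $\Pi_AF=\sum_{T\subseteq A}F^{=T}$; see \cite{EfronStein}. Put $\partial_i=\Pi_{[i]}-\Pi_{[i-1]}$. Then $\Var F=\sum_i\|\partial_iF\|^2$, and $\partial_iF=0$ if $F$ does not depend on $\xi_i$.

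For non-empty $T$ let $w[T]=\sum_{j:\,T\subseteq A_j}w_j$. Since $w[T]\leq1$, we have
\begin{equation}\label{var}
\sum_jw_j\Var(\Pi_{A_j}F)\leq\Var F .
\end{equation}
A fractional matching is \emph{perfect} if $w[\{i\}]=1$ for all $i$.

By a \emph{density} we mean a function of mean $1$ that is bounded and bounded away from zero. Any two densities satisfy the standard inequalities
\begin{equation}\label{hellinger}
\|\sqrt g-\sqrt{g'}\|^2\leq\E[g\log(g/g')]\leq\E[(g-g')^2/g'],
\end{equation}
and the middle term does not increase when $\Pi_A$ is applied to both. Set
\[ K_g(A)=\E[g\log\Pi_Ag],\qquad K_g=K_g([N]). \]
A \emph{kernel at $i$} is a density that depends only on $\xi_{[i]}$ and whose integral over $\xi_i$ is identically $1$. For two kernels at $i$ let
\[ d(\kappa,\kappa')=\Pi_{[i-1]}\big(\kappa\log(\kappa/\kappa')\big). \]
This quantity obeys \eqref{hellinger} conditionally on $\xi_{[i-1]}$. For $i\in A$ the function
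\[ g_{i|A}=\frac{\Pi_{A\cap[i]}\,g}{\Pi_{A\cap[i-1]}\,g} \]
is a kernel at $i$, and $\Pi_Ag=\prod_{i\in A}g_{i|A}$. We abbreviate $g_i=g_{i|[N]}$ and define
\[ \Delta_g(A)=\sum_{i\in A}\E[g\log g_i]-K_g(A). \]
The next lemma records the usual chain rule proof of Shearer's inequality (see \cite{GLSS}), together with its error terms.

\begin{lemma}\label{chain}
Let $g$ be a density and, for $i\in A$, let $\kappa_i$ be a kernel at $i$ that depends only on $\xi_A$.
\begin{enumerate}
\item[(i)] $\E[g\log g_{i|A}]-\E[g\log\kappa_i]=\E[g\,d(g_{i|A},\kappa_i)]\geq0$.
\item[(ii)] $0\leq\Delta_g(A)=\sum_{i\in A}\E[g\,d(g_i,g_{i|A})]\leq\sum_{i\in A}\E[g\,d(g_i,\kappa_i)]$.
\item[(iii)] For a perfect fractional matching, $K_g-\sum_jw_jK_g(A_j)=\sum_jw_j\Delta_g(A_j)\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), replace $g$ by $\Pi_{A\cap[i]}g$ and integrate over $\xi_i$. The equality in (ii) is (i) for the set $[N]$, and the upper bound in (ii) then follows from (i) for the set $A$. Finally, (iii) holds because $K_g=\sum_i\E[g\log g_i]$.
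\end{proof}

\section{Near equality in the Bernstein-Hoeffding method}\label{secstab}

\subsection{A single indicator}

In this subsection $(A_j,w_j)$ is a perfect fractional matching, $h\in[\varepsilon,1/\varepsilon]$, and $Y$ is a $\{0,1\}$-valued function with mean $m\in[\varepsilon/2,1-\varepsilon/2]$. Put
\[ g=\frac{e^{hY}}{\E[e^{hY}]},\qquad f=\log g,\qquad f^A=\log\Pi_Ag,\qquad\beta(A)=\frac{\Var(\Pi_AY)}{\Var Y}, \]
and drop the subscript $g$ from $K$ and $\Delta$. All functions $\Pi_Ag$ and $g_{i|A}$ take values in $[e^{-h},e^h]$. Since $g$ is an affine function of $Y$, each of $K(A)$, $-\E[f^A]$, $\|f^A\|^2$ and $\Var f^A$ lies between $c\beta(A)$ and $C\beta(A)$. Define
\begin{equation}\label{delta}
\delta=\sum_jw_j\sum_{i\in A_j}\|g_i-\Pi_{A_j}g_i\|^2=\sum_i\sum_{T\ni i}\|g_i^{=T}\|^2(1-w[T]).
\end{equation}
The second form holds because all components of $g_i-1$ involve $i$. For $i\in A$ the function $\Pi_Ag_i$ is a kernel at $i$, so Lemma \ref{chain} and \eqref{hellinger} give
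\begin{equation}\label{slack}
\Delta(A)\leq C\sum_{i\in A}\|g_i-\Pi_Ag_i\|^2\quad\text{and}\quad K-\sum_jw_jK(A_j)\leq C\delta .
\end{equation}

By \eqref{var} we have $\sum_jw_j\beta(A_j)\leq1$. The following result therefore says that, when $\delta$ is small, sets of total weight about $1$ nearly determine $Y$ and the remaining sets carry almost no information on it.

\begin{prop}\label{single}
We have $\sum_jw_j\beta(A_j)^2\geq1-C\delta$.
\end{prop}

The main device is the \emph{$r$-th power} of the matching. It is indexed by $\bj=(j_1,\ldots,j_r)\in J^r$, and has sets $A_\bj=A_{j_1}\cap\cdots\cap A_{j_r}$ and weights $w_\bj=w_{j_1}\cdots w_{j_r}$. Passing to the $r$-th power replaces $w[T]$ by $w[T]^r$. Hence the power is again perfect and, by \eqref{delta}, its value of $\delta$ is at most $r\delta$. We first prove a qualitative statement.

\begin{lemma}\label{weak}
There is $\eta>0$, depending only on $\varepsilon$, such that $\delta\leq\eta$ implies $\sum_jw_j\beta(A_j)^2\geq\eta$.
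\end{lemma}
\begin{proof}
Otherwise there is a sequence of examples along which $\delta\to0$ and $\sum_jw_j\beta(A_j)^2\to0$. We may assume that $h$ and $m$ converge. Fix $r$ and put
\[ \hat f^A=\sum_{\bj\in J^r}w_\bj f^{A\cap A_\bj},\qquad e_A=f^A-\hat f^A,\qquad F_r=\sum_{\bj\in J^r}w_\bj f^{A_\bj}. \]
Finner's inequality gives $\E[ge^{-e_A}]=\E[e^{\hat f^A}]\leq1$. Let $\omega(x)=\min\{x^2,|x|\}$. Since $\omega(x)\leq C(e^{-x}-1+x)$, we get
\[ \E[\omega(e_A)]\leq C\,\E[ge_A]=C\Big(K(A)-\sum_\bj w_\bj K(A\cap A_\bj)\Big). \]
By \eqref{slack}, applied to the powers of order $r$ and $r+1$,
\begin{equation}\label{huber}
\E[\omega(f-F_r)]\to0\quad\text{and}\quad\sum_jw_j\E[\omega(e_{A_j})]\to0 .
\end{equation}
Moreover $\E[1/\Pi_Ag]\leq1+C\beta(A)$, so Finner's inequality and \eqref{var} yield $\E[e^{\pm F_r}]\leq C$. Thus $\|f-F_r\|\to0$, for every fixed $r$.

Fix $i$ and choose $j_0,\ldots,j_r$ independently among the indices $j$ with $i\in A_j$, with probabilities $w_j$. Consider the $L^2$-valued symmetric statistic $\partial_if^{A_{j_0}\cap\cdots\cap A_{j_r}}$. Its mean is $\partial_iF_{r+1}$, and its conditional mean given $j_a$ is $\partial_i\hat f^{A_{j_a}}$. After centring, these $r+1$ conditional means are projections of the statistic on mutually orthogonal subspaces, and they have equal norms. Bessel's inequality, summed over $i$, gives
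\[ \sum_jw_j\Var\hat f^{A_j}-\Var F_{r+1}\leq\frac1{r+1}\sum_{\bj\in J^{r+1}}w_\bj\Var f^{A_\bj}\leq\frac Cr . \]
We also have $\Var f^A\leq\Var\hat f^A+2\Cov(e_A,f^A)$, where
\[ |\Cov(e_A,f^A)|\leq\sqrt{\E[\omega(e_A)]\Var f^A}+C\,\E[\omega(e_A)]. \]
By \eqref{huber}, \eqref{var} and the Cauchy-Schwarz inequality, the weighted sum of these covariances tends to zero. Also $\sum_jw_j\E[f^{A_j}]^2\leq C\sum_jw_j\beta(A_j)^2\to0$. As $r$ was arbitrary,
\begin{equation}\label{second}
\sum_jw_j\|f^{A_j}\|^2\leq\Var f+o(1).
\end{equation}

Pass to a subsequence along which the measures $\sum_jw_j\,x^2\,\PP[f^{A_j}\in dx]$ on $[-1/\varepsilon,1/\varepsilon]$ converge weakly to a measure $\mu$. Let $M(\theta)=\int e^{\theta x}\mu(dx)$, and let $\psi(\theta)$ be the limit of $\log\E[e^{\theta f}]$, so that $\psi(0)=\psi(1)=0$. Inequality \eqref{second} says that $M(0)\leq\psi''(0)$. From the identities
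\[ \int_0^1(1-\theta)x^2e^{\theta x}d\theta=e^x-1-x,\qquad\int_0^1\theta x^2e^{\theta x}d\theta=xe^x-e^x+1 \]
we obtain
\begin{align*}
\int_0^1(1-\theta)M(\theta)\,d\theta&=-\lim\E[F_1]=-\psi'(0)=\int_0^1(1-\theta)\psi''(\theta)\,d\theta,\\
\int_0^1\theta M(\theta)\,d\theta&=\lim\sum_jw_jK(A_j)=\psi'(1)=\int_0^1\theta\psi''(\theta)\,d\theta .
\end{align*}
So $\mu\neq0$, and $M-\psi''$ is orthogonal to all affine functions on $[0,1]$. Now $\log M$ is convex, whereas
\[ \log\psi''(\theta)=\text{const}+\theta h-2\log(1-m+me^{\theta h}) \]
is strictly concave. Since $M(0)\leq\psi''(0)$, there is $\theta_0\in[0,1]$ such that $M<\psi''$ on $(0,\theta_0)$ and $M>\psi''$ on $(\theta_0,1)$. Then $\int_0^1(\theta-\theta_0)(M-\psi'')\,d\theta>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{single}]
We may assume that $\delta\leq\eta$. Only an upper bound on \eqref{delta} is used below, so we may also assume that $\delta>0$. Let $r=\lfloor\eta/\delta\rfloor$ and, for non-empty $T$, let $\lambda_T=\|Y^{=T}\|^2/\Var Y$. These numbers add up to $1$. Lemma \ref{weak}, applied to the $r$-th power, gives
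\[ \sum_{T,T'}\lambda_T\lambda_{T'}\,w[T\cup T']^r\geq\eta . \]
Hence there is $a\in[N]$ with $\sum_T\lambda_T\,w[T\cup\{a\}]^r\geq\eta$. For $u\in[0,1]$ put
\[ U_u=\{i:\ w[\{a,i\}]\geq1-u\}. \]
If $T\not\subseteq U_u$ then $w[T\cup\{a\}]<1-u$. Therefore
\begin{equation}\label{ball}
\beta(U_u)\geq\eta-e^{-ru}\geq\eta/2,\quad\text{for } u\geq C\delta .
\end{equation}

For a set $U$ let $I(U)=\Delta(U)+\Delta(U^c)=K-K(U)-K(U^c)$. If $i,i'\in T$, then $|w[\{a,i\}]-w[\{a,i'\}]|\leq1-w[T]$. Thus the set of $u$ for which $T$ meets both $U_u$ and its complement has length at most $1-w[T]$, and \eqref{delta} and \eqref{slack} give
\begin{equation}\label{cut}
\int_0^1I(U_u)\,du\leq C\delta .
\end{equation}
Suppose that $\beta(U)\geq\eta/2$. The product $\Pi_Ug\cdot\Pi_{U^c}g$ is a density, so \eqref{hellinger} implies $\|f-f^U-f^{U^c}\|^2\leq CI(U)$. If $Q$ is the monic quadratic polynomial that vanishes at the two values of $f$, it follows that $\|Q(f^U+f^{U^c})\|^2\leq CI(U)$. Applying the projection $(1-\Pi_U)(1-\Pi_{U^c})$ we find
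\[ 4\Var f^U\cdot\Var f^{U^c}\leq CI(U). \]
(This is a simple case of the Friedgut-Kalai-Naor phenomenon for two independent summands; compare \cite{JOW}.) As $\Var f^U\geq c$, we get $K(U^c)\leq CI(U)$ and so $K-K(U)\leq CI(U)$. Together with \eqref{ball} and \eqref{cut} this shows that
\[ \int_0^1\big(K-K(U_u)\big)\,du\leq C\delta . \]

Now relabel the coordinates so that every $U_u$ is an initial segment. This changes the kernels and $\Delta$, but not the numbers $K(A)$. With $y_i=\E[g\log g_i]$ computed in the new order, the last integral equals $\sum_iy_i(1-w[\{a,i\}])$, and $K-K(A)=\sum_{i\notin A}y_i+\Delta(A)$. By Lemma \ref{chain}(iii) and the second part of \eqref{slack},
\[ \sum_{j:\,a\in A_j}w_j\big(K-K(A_j)\big)\leq\sum_iy_i\big(1-w[\{a,i\}]\big)+K-\sum_jw_jK(A_j)\leq C\delta . \]
Finally, \eqref{hellinger} gives $K-K(A)\geq c(1-\beta(A))\geq\frac c2(1-\beta(A)^2)$, and the weights on the left add up to $1$. The result follows.
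\end{proof}

\subsection{Proof of Theorem \ref{stability}}

Let $\nu=e^{hS}/\E[e^{hS}]$ and write $\E_\nu[F]=\E[\nu F]$. For $j\in J$ let $Y_j$ be the indicator of $\{X_j\geq1/2\}$, and put $m_j=\E[Y_j]$ and $g^{(j)}=e^{hY_j}/\E[e^{hY_j}]$. Complete the matching to a perfect one, indexed by $J^+\supseteq J$, by adding singletons with suitable weights, and set $g^{(j)}=1$ for the new indices. Let $\delta_j$ be the quantity \eqref{delta} for $g^{(j)}$ and this perfect matching, and let
\[ \ell_j=K_\nu(A_j)-\E_\nu[\log g^{(j)}]\geq0 \]
be the relative entropy of $\Pi_{A_j}\nu$ with respect to $g^{(j)}$. We first distribute the deficit among the indices.

\begin{lemma}\label{local}
We have
\[ \sum_{j\in J}w_j\big\{\E|X_j-Y_j|+(m_j-p)^2+\delta_j\big\}+\sum_{j\in J^+}w_j\ell_j\leq CD . \]
\end{lemma}
\begin{proof}
Let $L(x)=\log(1-x+xe^h)$. The deficit is the sum of the three terms
\begin{gather*}
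\sum_{j\in J}w_j\log\E[e^{hX_j}]-\log\E[e^{hS}],\qquad\sum_{j\in J}w_j\big(L(\E X_j)-\log\E[e^{hX_j}]\big),\\
nL(p)-\sum_{j\in J}w_jL(\E X_j).
\end{gather*}
The first is non-negative by Finner's inequality. The second is at least $c\sum_jw_j\E[X_j(1-X_j)]$, by strong convexity of $e^{hx}$. The third is at least $c\sum_jw_j(\E X_j-p)^2$, by strong concavity of $L$. Since $|X_j-Y_j|\leq2X_j(1-X_j)$, this proves the bounds involving $\E|X_j-Y_j|$ and $(m_j-p)^2$.

For $j\in J$ let $\varphi_j$ be any $[0,1]$-valued function of $\xi_{A_j}$. The inequalities of Jensen and Finner give
\[ \pm\sum_jw_j\E_\nu[\varphi_j]\leq D+\sum_jw_j\log\frac{\E[e^{hX_j\pm\varphi_j}]}{\E[e^{hX_j}]}, \]
and therefore
\begin{equation}\label{transfer}
c\sum_jw_j\E[\varphi_j]-D\leq\sum_jw_j\E_\nu[\varphi_j]\leq C\sum_jw_j\E[\varphi_j]+D .
\end{equation}
In particular $\sum_jw_j\E_\nu|X_j-Y_j|\leq CD$. For $U\subseteq[N]$ define
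\begin{equation}\label{DU}
D(U):=K_\nu(U)-\sum_{j\in J^+}w_j\E_\nu[\log\Pi_Ug^{(j)}]=\sum_{i\in U}\ \sum_{j\in J^+:\,i\in A_j}w_j\,\E_\nu\big[d(\nu_{i|U},g^{(j)}_{i|U})\big],
\end{equation}
the equality being Lemma \ref{chain}(i). The first expression does not depend on the order of the coordinates. If $U$ is placed first, the second expression shows that $D(U)\leq D([N])$. Furthermore,
\[ D([N])=h\sum_{j\in J}w_j\E_\nu[X_j-Y_j]+\sum_{j\in J}w_jL(m_j)-\log\E[e^{hS}]\leq CD . \]
By Lemma \ref{chain}(iii) we have $\sum_jw_j\ell_j\leq D([N])$, so it remains to treat the $\delta_j$.

Select each $l\in J^+$ independently with probability $1-e^{-w_l}$, and let $U$ be the union of the selected sets. By Lemma \ref{chain}(ii), $\Delta_\nu(U)$ is at most the sum of $\E_\nu[d(\nu_i,g^{(l)}_i)]$ over selected $l$ and $i\in A_l$. Hence its average over $U$ is at most $D([N])$. For $j\in J$ and $i\in U\cap A_j$ put
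\[ \sigma_{ji}=\Pi_{[i-1]}\big[(g^{(j)}_i-g^{(j)}_{i|U})^2\big],\qquad\Sigma_j=\sum_{i\in U\cap A_j}\sigma_{ji}. \]
Note that $\Sigma_j$ is a function of $\xi_{A_j}$. The first inequality in \eqref{hellinger} and the triangle inequality give
\[ \sigma_{ji}\leq C\big\{d(\nu_i,g^{(j)}_i)+d(\nu_i,\nu_{i|U})+d(\nu_{i|U},g^{(j)}_{i|U})\big\}, \]
whence
\begin{equation}\label{Sigma}
\sum_jw_j\E_\nu[\Sigma_j]\leq C\big\{D([N])+\Delta_\nu(U)+D(U)\big\}.
\end{equation}

We claim that $\E[\Sigma_j]\leq C\,\E[\min\{\Sigma_j,1\}]$. Indeed,
\[ \sigma_{ji}\leq C\,\Pi_{[i-1]}\big[(\partial_ig^{(j)})^2+(\partial_i\Pi_Ug^{(j)})^2\big] \]
and $g^{(j)}$ is bounded, so $\Pi_{[i-1]}\big[\sum_{i'\geq i}\sigma_{ji'}\big]\leq C$. The event that the partial sums of $\Sigma_j$ first exceed $1$ at the index $i$ is determined by $\xi_{[i-1]}$. Thus $\E[\Sigma_j]\leq\E[\min\{\Sigma_j,1\}]+C\,\PP[\Sigma_j>1]$, which proves the claim.

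Apply \eqref{transfer} to $\min\{\Sigma_j,1\}$ and use \eqref{Sigma}. It follows that the average over $U$ of $\sum_jw_j\E[\Sigma_j]$ is at most $CD$. On the other hand, $g^{(j)}_{i|U}$ is a function of $\xi_U$, and $g^{(j)}_i=1$ for $i\notin A_j$, so
\[ \E[\Sigma_j]\geq\sum_{i\in U}\ \sum_{T\ni i,\ T\not\subseteq U}\|(g^{(j)}_i)^{=T}\|^2 . \]
In view of \eqref{delta}, it is enough to show that, for $i\in T$, the event $\{i\in U,\ T\not\subseteq U\}$ has probability at least $e^{-2}(1-w[T])$. For each $l$ with $i\in A_l$ and $T\not\subseteq A_l$ choose $i'\in T\setminus A_l$. With probability at least $e^{-2}w_l$, the index $l$ is selected and is the only selected index whose set contains $i$ or $i'$. These events are disjoint, each implies the event in question, and the weights $w_l$ add up to $1-w[T]$.
\end{proof}

Put $D_j=\ell_j+\delta_j+(m_j-p)^2$ for $j\in J$, and call an index \emph{good} if it belongs to $J$ and $D_j\leq\eta_1$. Here $\eta_1\leq\varepsilon^2/4$ is a sufficiently small constant. The indices of $J$ that are not good have total weight at most $CD$. For good $j$ and $l\in J^+$ let $\beta_{jl}=\Var(\Pi_{A_l}Y_j)/\Var Y_j$. For good $j,l$ let $\dist(j,l)=\PP[Y_j\neq Y_l]$, and define
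\[ \mathcal{L}_j=\{l\text{ good}:\ \beta_{jl}\geq1/2\},\qquad\tau_j=|1-w(\mathcal{L}_j)|+\sum_{l\in\mathcal{L}_j}w_l\dist(j,l). \]

\begin{lemma}\label{links}
We have $w(\mathcal{L}_j)\leq2$ and $\sum_{j\text{ good}}w_j\tau_j\leq CD$.
\end{lemma}
\begin{proof}
For good $j$ we have $\sum_lw_l\beta_{jl}\leq1$, which gives the first statement. By Proposition \ref{single} we also have $\sum_lw_l\beta_{jl}^2\geq1-CD_j$. Consequently
\begin{equation}\label{zeroone}
\sum_{l\in J^+}w_l\beta_{jl}(1-\beta_{jl})\leq CD_j\quad\text{and}\quad\Big|1-\sum_{l\in J^+:\,\beta_{jl}\geq1/2}w_l\Big|\leq CD_j .
\end{equation}
Call a pair $(j,l)$ \emph{linked} if $j$ is good and $\beta_{jl}\geq1/2$, and write $A=A_j\cap A_l$. By \eqref{hellinger},
\begin{equation}\label{marginal}
\big\|\sqrt{\Pi_A\nu}-\sqrt{\Pi_Ag^{(j)}}\big\|^2\leq\ell_j,
\end{equation}
and likewise with $l$ in place of $j$.

For a linked pair we have $\|\sqrt{\Pi_Ag^{(j)}}-1\|\geq c$. If $\eta_1$ is small, then \eqref{marginal} and \eqref{hellinger} give $K_\nu(A)\geq c$. By Lemma \ref{chain}(iii), applied to $\Pi_{A_l}\nu$, the indices $j$ linked to a given $l$ thus have total weight at most $CK_\nu(A_l)$. Now $K_\nu(A_l)=\ell_l$ if $l\notin J$, and $K_\nu(A_l)\leq\ell_l+h\leq CD_l$ if $l\in J$ is not good. So the sum of $w_jw_l$ over linked pairs in which $l$ is not good is at most $CD$. With \eqref{zeroone} this gives $\sum_jw_j|1-w(\mathcal{L}_j)|\leq CD$.

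Suppose next that $(j,l)$ is linked and $l$ is good. Since
\[ \Pi_Ag^{(j)}=\frac{1+(e^h-1)\Pi_AY_j}{1+(e^h-1)m_j}, \]
the two versions of \eqref{marginal} imply $\|\Pi_AY_j-\Pi_AY_l\|^2\leq C(D_j+D_l)$. If $\eta_1$ is small it follows that $\beta_{lj}\geq1/4$, and then the triangle inequality gives
\[ \dist(j,l)=\|Y_j-Y_l\|^2\leq C\big\{\beta_{jl}(1-\beta_{jl})+\beta_{lj}(1-\beta_{lj})+\beta_{jl}D_j+\beta_{lj}D_l\big\}. \]
Multiply by $w_jw_l$, sum, and use \eqref{zeroone} and Lemma \ref{local}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stability}]
Let $\rho=\varepsilon/40$. For good $j,l$ we have $1-\beta_{jl}\leq\dist(j,l)/\Var Y_j$ and $\Var Y_j\geq\varepsilon/4$. Hence $\mathcal{L}_j$ contains every good index within distance $5\rho$ of $j$.

Call a good index \emph{central} if $\tau_j\leq\rho/8$. The indices of $J$ that are not central have total weight at most $CD$. For central $j$, let $\mathcal{B}_j$ be the set of good indices within distance $\rho$ of $j$. Then $w(\mathcal{L}_j\setminus\mathcal{B}_j)\leq\tau_j/\rho$, and so $w(\mathcal{B}_j)\geq3/4$. Two central indices $j,j'$ cannot be at a distance in $(2\rho,4\rho]$. If they were, $\mathcal{B}_j$ and $\mathcal{B}_{j'}$ would be disjoint subsets of $\mathcal{L}_j$, whose weight is less than $3/2$. Therefore $\dist(j,j')\leq2\rho$ is an equivalence relation on the central indices.

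From each class choose an index $j_b$ with the smallest $\tau_{j_b}$, for $b=1,\ldots,n'$, and let $J_b=\mathcal{B}_{j_b}$. These sets are disjoint. Each $l\in J_b$ is either not central or equivalent to $j_b$, and in both cases $\tau_l\geq\tau_{j_b}$. Lemma \ref{links} thus gives $\sum_b\tau_{j_b}\leq CD$, and so
\[ \sum_b\Big\{|1-w(J_b)|+\sum_{l\in J_b}w_l\dist(j_b,l)\Big\}\leq CD . \]
Every central index lies in some $\mathcal{L}_{j_b}$. Hence the indices of $J$ outside $\bigcup_bJ_b$ have total weight at most $CD$, and $|n'-n|\leq CD$.

Let $V_b$ be the set of those $i$ for which $\sum_{l\in J_b:\,i\in A_l}w_l>1/2$. These sets are disjoint. If $T\not\subseteq V_b$, then the indices $l\in J_b$ with $T\not\subseteq A_l$ have weight at least $1/4$. Thus
\[ \tfrac14\|Y_{j_b}-\Pi_{V_b}Y_{j_b}\|^2\leq\sum_{l\in J_b}w_l\|Y_{j_b}-\Pi_{A_l}Y_{j_b}\|^2\leq\sum_{l\in J_b}w_l\dist(j_b,l)\leq\tau_{j_b}. \]
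Let $Z_b$ be the indicator of $\{\Pi_{V_b}Y_{j_b}\geq1/2\}$. Then $\PP[Z_b\neq Y_{j_b}]\leq16\tau_{j_b}$. For $l\in J_b$ we have
\[ \E|X_l-Z_b|\leq\E|X_l-Y_l|+\PP[Y_l\neq Z_b],\qquad(\E[Z_b]-p)^2\leq2(m_l-p)^2+2\PP[Y_l\neq Z_b]. \]
With Lemma \ref{local} this proves \eqref{structure}, the sum being taken over $b\leq n'$. If $n'>n$ we discard the surplus values of $b$. If $n'<n$ we add $n-n'$ values with $V_b=J_b=\emptyset$ and $Z_b=0$, each of which contributes at most $2$.
\end{proof}

\section{Comparison with binomial tails}\label{sectail}

In this section \eqref{range} holds, $h$ is given by \eqref{tilt}, $q=t/n$, and $n$ is sufficiently large in terms of $\varepsilon$. Note that $h\in[\varepsilon,1/\varepsilon]$. For real $s$ we write
\[ \zeta=e^{\ii s}-1,\qquad\chi(s)=(1+q\zeta)^n, \]
so that $\chi$ is the characteristic function of $\Bin(n,q)$.

\subsection{A generalised moment that is not convex}

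We shall apply Markov's inequality to $e^{h(x-t)}\phi(x-t)$, where $\phi$ is the extremal majorant of Graham and Vaaler \cite{GV}. We verify the properties that we need.

\begin{lemma}\label{majorant}
There is a real function $\phi(x)=\int_{-2\pi}^{2\pi}\Phi(s)e^{\ii sx}ds$, with $|\Phi(s)|\leq C(2\pi-|s|)$, such that $\phi(x)\geq e^{-hx}\mathbf{1}_{\{x\geq0\}}$ for all real $x$, with equality at the integers.
\end{lemma}
\begin{proof}
Let $k_m(x)=\frac{\sin\pi(x-m)}{\pi(x-m)}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\ii s(x-m)}ds$ and put
\[ \phi=\sum_{m\geq0}e^{-hm}\big(k_m^2-(-1)^mhm\,k_0k_m\big). \]
The values at the integers are as required. A product of two of the $k_m$ corresponds to a convolution of two bounded functions on $[-\pi,\pi]$, which gives the integral representation and the bound on $\Phi$. Away from the integers, $\phi(x)=\pi^{-2}\sin^2(\pi x)\,\Xi(x)$, where
\[ \Xi(x)=\sum_{m\geq0}e^{-hm}\Big\{\frac1{(x-m)^2}-\frac h{x-m}+\frac hx\Big\}. \]
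The function $\vartheta(u)=u/(1-e^{-u})$ is increasing on $\mathbb{R}$. Expanding it in a geometric series we find, for $x<0$,
\[ \Xi(x)=\int_0^\infty e^{ux}\big(\vartheta(h+u)-\vartheta(h)\big)du\geq0 . \]
For $-1<x<0$ we also have $\int_{\mathbb{R}}e^{ux}\vartheta(u)du=\sum_{m\in\mathbb{Z}}(x-m)^{-2}=\pi^2/\sin^2(\pi x)$, and hence
\[ \Xi(x)=\frac{\pi^2e^{-hx}}{\sin^2(\pi x)}+\frac{\vartheta(h)}x-\int_0^\infty e^{-ux}\vartheta(h-u)\,du . \]
Both sides are meromorphic in $\operatorname{Re}x>-1$, so the identity persists for non-integer $x>0$. There the integral is at most $\vartheta(h)/x$.
\end{proof}

Since $t$ is an integer, a change of measure gives, with $B'\sim\Bin(n,q)$,
\begin{equation}\label{Theta}
\Theta:=\frac{\PP[B\geq t]}{H(n,p,t)}=\E[\phi(B'-t)]=\int_{-2\pi}^{2\pi}\Phi(s)e^{-\ii st}\chi(s)\,ds,\qquad\Theta\geq\PP[B'=t]\geq\frac c{\sqrt n}.
\end{equation}
We also need to compare $\chi$ with the characteristic function of unequal trials.

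\begin{lemma}\label{product}
Let $a_1,\ldots,a_n\in[0,1]$ and suppose that $\Gamma:=|\sum_b(a_b-q)|+\sum_b(a_b-q)^2\leq\sqrt n$. Then
\[ \Big|\prod_b(1+a_b\zeta)-\chi(s)\Big|\leq C\,\Gamma\,|\zeta|\,e^{-cn|\zeta|^2}. \]
\end{lemma}
\begin{proof}
For $u\in[0,1]$ let $a_b(u)=q+u(a_b-q)$. All but $C\sqrt n$ of these numbers are within $\varepsilon/2$ of $q$, and $|1+a\zeta|^2=1-a(1-a)|\zeta|^2$. So any product of at least $n-2$ of the factors $1+a_b(u)\zeta$ has modulus at most $e^{-cn|\zeta|^2}$. The derivative of the full product in $u$ is $\zeta\sum_b(a_b-q)P_b$, where $P_b$ omits the $b$-th factor. We may assume that $|a_1-q|$ is minimal, and then $|P_b-P_1|\leq4|a_b-q|e^{-cn|\zeta|^2}$. Replace each $P_b$ by $P_1$ and integrate over $u$.
\end{proof}

\subsection{The characteristic function of a nearly extremal sum}\label{seccf}

Throughout this subsection we assume that $D\leq\log n$. Take $V_b,Z_b,J_b$ from Theorem \ref{stability} and let $Z=\sum_{b=1}^nZ_b$. Put $b(j)=b$ for $j\in J_b$. For the remaining indices, whose total weight is at most $CD$, put $b(j)=0$, with $V_0=\emptyset$ and $Z_0=0$.

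A summand may look at blocks $V_b$ other than its own. We measure this by
\[ o_j=\sum_{b\neq b(j)}\ \sum_{i\in A_j\cap V_b}\|\partial_iZ_b\|^2 . \]
For $i\in V_b$, the indices $j\notin J_b$ with $i\in A_j$ have total weight at most $|1-w(J_b)|+\sum_{j\in J_b:\,i\notin A_j}w_j$. Also
\[ \sum_{i\notin A_j}\|\partial_iZ_b\|^2=\sum_{i\notin A_j}\|\partial_i(Z_b-X_j)\|^2\leq\E|Z_b-X_j| . \]
So \eqref{structure} implies
\begin{equation}\label{overlap}
\sum_jw_jo_j\leq CD .
\end{equation}
For each $j$ with $o_j>n^{1/10}$, replace $X_j$ by the constant $1$ and $A_j$ by $\emptyset$, remove $j$ from its class and set $b(j)=0$. We keep the same notation for the modified family and call its sum $S^*$. Then
\begin{equation}\label{star}
S\leq S^*\leq S+CDn^{-1/10}.
\end{equation}
The bounds \eqref{structure} and \eqref{overlap} remain valid with a larger constant, and now $o_j\leq n^{1/10}$ for all $j$. Write
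\[ R:=S^*-Z=\sum_jw_j(X_j-Z_{b(j)})+\sum_{b=1}^n(w(J_b)-1)Z_b=\sum_\alpha v_\alpha R_\alpha . \]
Here $\alpha$ runs over the terms of both sums, $v_\alpha$ is $w_j$ or $|w(J_b)-1|$, and $|R_\alpha|\leq1$. Thus $\sum_\alpha v_\alpha\leq2n$. For a term of the second sum we set $b(\alpha)=b$, $A_\alpha=\emptyset$ and $o_\alpha=0$. Then every $R_\alpha$ depends only on the coordinates in $A_\alpha\cup V_{b(\alpha)}$. Let $\bar R=\sum_\alpha v_\alpha|R_\alpha|$, so that $\E[\bar R]\leq CD$.

Let $\gamma_b=e^{hZ_b}/\E[e^{hZ_b}]$, and let $\tE$ denote expectation under the density $\prod_b\gamma_b$. The blocks $\xi_{V_b}$ and the remaining coordinates are still independent under this measure.

\begin{lemma}\label{expmoment}
With $\lambda=2h+4\pi$ we have $\tE[e^{\lambda\bar R}]\leq e^{CD}$.
\end{lemma}
\begin{proof}
Put
\[ \varphi_j=|X_j-\Pi_{A_j}Z_{b(j)}|,\qquad\psi_b=|1-w(J_b)|+\sum_{j\in J_b}w_j|Z_b-\Pi_{A_j}Z_b| . \]
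Then $\varphi_j\leq1$ is a function of $\xi_{A_j}$, and $\psi_b\leq3$ is a function of $\xi_{V_b}$. We have $\bar R\leq\sum_jw_j\varphi_j+\sum_b\psi_b$. Since $\E[\varphi_j]\leq\E|X_j-Z_{b(j)}|$, the right hand side has mean at most $CD$. The logarithms of $\gamma_b$ and of $\prod_{j\in J_b}(\Pi_{A_j}\gamma_b)^{w_j}$ differ by at most $C\psi_b$. Therefore, by the Cauchy-Schwarz inequality,
\[ \tE[e^{\lambda\bar R}]^2\leq\E\Big[\prod_j\big(e^{2\lambda\varphi_j}\,\Pi_{A_j}\gamma_{b(j)}\big)^{w_j}\Big]\cdot\prod_b\E[\gamma_be^{C\psi_b}]. \]
By Finner's inequality this is at most $\prod_j(1+C\E[\varphi_j])^{w_j}\prod_b(1+C\E[\psi_b])\leq e^{CD}$.
\end{proof}

Let $p_b=\E[Z_b]$ and $q_b=\tE[Z_b]$. From \eqref{star} and $\E[\bar R]\leq CD$ we get $|\sum_b(p_b-p)|\leq CD$. The smooth map $x\mapsto xe^h/(1-x+xe^h)$ sends $p$ to $q$ and $p_b$ to $q_b$. Hence, by \eqref{structure} and Taylor's formula,
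\begin{equation}\label{means}
\Big|\sum_b(q_b-q)\Big|+\sum_b(q_b-q)^2\leq CD\quad\text{and}\quad\Lambda:=\frac{\E[e^{hZ}]}{(1-p+pe^h)^n}\leq e^{CD}.
\end{equation}
For $|s|\leq2\pi$ put $z=h+\ii s$ and
\[ \Upsilon(s)=\frac{\E[e^{zS^*}]}{(1-p+pe^h)^n}=\Lambda\,\tE[e^{\ii sZ}e^{zR}],\qquad\Psi(s)=\Lambda\,\tE[e^{zR}]. \]
By \eqref{star}, both functions are bounded in modulus by
\begin{equation}\label{atzero}
\Upsilon(0)=\Psi(0)\leq e^{-D/2}.
\end{equation}
The next result says that $Z$ and $R$ are nearly independent, with an error that is proportional to $D$.

\begin{prop}\label{indep}
For $|s|\leq2\pi$ we have
\[ |\Upsilon(s)-\chi(s)\Psi(s)|\leq CDe^{CD}n^{1/5}|\zeta|e^{-cn|\zeta|^2}+D/n . \]
\end{prop}
\begin{proof}
Let $G=|\zeta|e^{-cn|\zeta|^2}$ and $W=e^{\ii sZ}-\chi(s)$. We must estimate $\Lambda\tE[We^{zR}]$, and we expand $e^{zR}$ in powers of $R$. Note that $e^{CD}\leq n^C$. By \eqref{means} and Lemma \ref{product}, the constant term contributes at most $CDe^{CD}G$. Let $r_0=\lceil\log^2n\rceil$. By Lemma \ref{expmoment}, the terms of degree greater than $r_0$ contribute at most
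\[ 2\Lambda\,2^{-r_0}\,\tE[e^{2|z|\bar R}-1]\leq CDn^C2^{-r_0}\leq D/(2n). \]

Now let $1\leq r\leq r_0$ and fix $\alpha_1,\ldots,\alpha_r$. The product $R_{\alpha_1}\cdots R_{\alpha_r}$ is a function of $\xi_U$, where $U=\bigcup_m(A_{\alpha_m}\cup V_{b(\alpha_m)})$. Under $\tE$ and given $\xi_U$, the $Z_b$ are independent with means $a_b=\tE[Z_b\mid\xi_{U\cap V_b}]$. The $a_b$ are themselves independent, with means $q_b$, and $|a_b-q_b|\leq C|\Pi_UZ_b-p_b|$. Let $\sum'$ denote summation over those $b$ that differ from all $b(\alpha_m)$. Since $\Var(\Pi_UZ_b)\leq\sum_{i\in U}\|\partial_iZ_b\|^2$, we have
\[ {\sum}'\,\tE[(a_b-q_b)^2]\leq Cu,\quad\text{where } u=\sum_{m=1}^ro_{\alpha_m}\leq r_0n^{1/10}. \]
Let $T_1=\sum'(a_b-q_b)$, $T_2=\sum'(a_b-q_b)^2$ and $\theta=n^{-1/8}$, so that $\theta u\leq1$. By independence,
\[ \tE[\cosh(\theta T_1)-1]\leq e^{C\theta^2u}-1\leq Cu,\qquad\tE[e^{\theta T_2}-1]\leq e^{C\theta u}-1\leq Cu . \]
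By Markov's inequality, $|T_1|$ and $T_2$ are both at most $n^{1/5}$ outside an event of probability at most $Cu\exp(-n^{3/40})$. Outside this event the numbers $a_b$ satisfy the hypothesis of Lemma \ref{product} with $\Gamma\leq Cn^{1/5}$; here we use \eqref{means} and the fact that $\sum'$ omits at most $r_0$ terms. So there $|\tE[W\mid\xi_U]|\leq Cn^{1/5}G$, while always $|W|\leq2$. Summing over $\alpha_1,\ldots,\alpha_r$ with the weights $v_\alpha$ and using \eqref{overlap}, we obtain
\[ |\tE[WR^r]|\leq Cn^{1/5}G\,\tE[\bar R^r]+CD\,r(2n)^{r-1}\exp(-n^{3/40}). \]
Multiply by $\Lambda|z|^r/r!$ and sum over $1\leq r\leq r_0$. By Lemma \ref{expmoment} the first terms add up to at most $CDe^{CD}n^{1/5}G$. The second terms add up to at most $Dn^C(Cn)^{r_0}\exp(-n^{3/40})\leq D/(2n)$.
\end{proof}

\subsection{Proofs of Theorems \ref{quant} and \ref{main}}

\begin{proof}[Proof of Theorem \ref{quant}]
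We may assume that $\PP[S\geq t]\geq\frac12\PP[B\geq t]$. Markov's inequality gives $\PP[S\geq t]\leq e^{-D}H(n,p,t)$, so \eqref{Theta} implies $D\leq\log n$ and Section \ref{seccf} applies. By \eqref{star} and Lemma \ref{majorant},
\begin{equation}\label{inversion}
\frac\Theta2\leq\frac{\PP[S\geq t]}{H(n,p,t)}\leq\frac{\E[e^{h(S^*-t)}\phi(S^*-t)]}{H(n,p,t)}=\int_{-2\pi}^{2\pi}\Phi(s)e^{-\ii st}\,\Upsilon(s)\,ds .
\end{equation}

We estimate this integral twice. The set where $|\zeta|\leq n^{-1/2}\log n$ has length at most $Cn^{-1/2}\log n$, and on it we use $|\Upsilon|\leq e^{-D/2}$. Elsewhere, Proposition \ref{indep} and $|\chi|\leq e^{-cn|\zeta|^2}$ give $|\Upsilon|\leq Cn^{-1}\log n$. Since $\Theta\geq c/\sqrt n$, we conclude that
\begin{equation}\label{loglog}
e^D\leq C\log^2n .
\end{equation}

For the second estimate note that, by Lemma \ref{expmoment},
\[ |\Psi(s)-\Psi(0)|\leq\Lambda|s|\,\tE[\bar Re^{h\bar R}]\leq\Lambda|s|\,\tE[e^{(h+1)\bar R}-1]\leq CDe^{CD}|s|, \]
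and that $|s\,\Phi(s)|\leq C|s|(2\pi-|s|)\leq C|\zeta|$. With Proposition \ref{indep} this gives
\[ |\Phi(s)|\cdot|\Upsilon(s)-\Psi(0)\chi(s)|\leq CDe^{CD}n^{1/5}|\zeta|e^{-cn|\zeta|^2}+CD/n . \]
The integral of $|\zeta|e^{-cn|\zeta|^2}$ over $[-2\pi,2\pi]$ is at most $C/n$. Hence \eqref{inversion}, \eqref{Theta} and \eqref{atzero} yield
\[ \frac{\PP[S\geq t]}{\PP[B\geq t]}\leq e^{-D/2}+CDe^{CD}n^{-3/10}. \]
By \eqref{loglog} the last term is at most $\frac16\min\{D,1\}$ when $n$ is large. Since $e^{-D/2}\leq1-\frac13\min\{D,1\}$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The inequality follows from Theorem \ref{quant}, which also shows that equality forces $D=0$. In that case every term in \eqref{structure} vanishes. The classes $J_b$ then have weight $1$ and so exhaust $J$, the $Z_b$ are independent $\Ber(p)$ random variables, and $X_j=Z_b$ almost surely for $j\in J_b$. Conversely, a sum of this form has the distribution of $B$.
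\end{proof}

\section{Limitations}\label{seclimits}

We first justify the statement, made in the introduction, that the convex order cannot be used for networked sums.

\begin{prop}\label{noconvex}
For $0<p<1/36$ there is $S\in\mathcal{N}(3,p)$ such that
\[ \E[\max\{0,S-1\}]>\E[\max\{0,B-1\}],\quad\text{where } B\sim\Bin(3,p). \]
\end{prop}
\begin{proof}
Place independent $\Ber(\sqrt p)$ random variables on the vertices of two disjoint triangles. Give each edge the weight $1/2$, and let its summand be the product of the variables at its endpoints. Then $S\geq3/2$ with probability at least $p^{3/2}$, so the left hand side is at least $p^{3/2}/2$. The right hand side is at most $\E\big[\binom B2\big]=3p^2$.
\end{proof}

The assumption that $t$ is an integer cannot be removed from Theorem \ref{main}, even for independent summands. If $t$ is not an integer, take $n$ independent copies of $(t/\lceil t\rceil)\cdot\Ber(p')$, where $p'=p\lceil t\rceil/t>p$. Their sum has mean $np$ and reaches $t$ with probability $\PP[\Bin(n,p')\geq\lceil t\rceil]>\PP[B\geq t]$. Some gap between $t$ and $np$ is also needed, as constant summands show when $t=np$.

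Our proof does not cover the cases in which $p$, $t/n-p$ or $1-t/n$ tends to zero. It also gives no explicit value of $n_0$, because Lemma \ref{weak} is proved by compactness. We do not know how small a deviation $t-np$ can be allowed in Theorem \ref{main}.

\end{document}
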